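\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\newcommand{\m}{\mathbf{m}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ms}{\mathbf{s}}
\newcommand{\mt}{\mathbf{t}}
\newcommand{\mcur}{\mathbf{u}}
\newcommand{\bi}{\bar\imath}
\newcommand{\bj}{\bar\jmath}
\newcommand{\bk}{\bar{k}}
\newcommand{\ba}{\bar{a}}
\newcommand{\bb}{\bar{b}}
\newcommand{\half}{\operatorname{half}}
\newcommand{\Inc}{\textnormal{\textsc{IncClose}}}
\newcommand{\IncS}{\textnormal{\textsc{IncStrongClose}}}
\newcommand{\IncZ}{\textnormal{\textsc{IncZClose}}}

\title{Incrementally Closing Octagons, One Column at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

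\begin{document}
\maketitle

\begin{abstract}
Octagons are systems of constraints $\pm x_i \pm x_j \le c$, usually stored as
difference bound matrices. Chawdhary, Robbins and King add a constraint to a
closed matrix by replacing each entry with a minimum of five terms. They prove,
in twenty-five cases, that the result is closed or inconsistent. We give a short
proof of this theorem under the same hypotheses. It checks that each column of
the result satisfies the old constraints and the new one, which takes one use of
the triangle inequality and one five-term calculation. For inputs that are also
coherent, the same method justifies incremental strong closure and, when the
data are integers, incremental tight closure. The in-place versions of these
three algorithms follow by monotonicity.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A short algorithm invites a short explanation. This is especially so in program
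analysis, where a domain operation is implemented many times over and each
implementer needs to know why it works. Incremental closure for the octagon
domain \cite{mine} is an instance: the algorithm is a single assignment inside
two loops, but its published justification runs to several pages.

An octagon is represented by a difference bound matrix (DBM). The DBM is closed
when its diagonal is zero and its entries obey the triangle inequality. Adding a
constraint usually destroys closure, and the algorithm \Inc\ of Chawdhary,
Robbins and King \cite{crk} restores it in quadratic time, computing each new
entry as a minimum of five terms. Their central result
\cite[Theorem~4.1]{crk}, on which their strong, tight and in-place algorithms
rest, is that a closed input $\m$ gives an output $\m'$ which is either closed
or inconsistent. Their proof expands both summands in
\[
  \m'_{i,j} \le \m'_{i,k} + \m'_{k,j}
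\]
and examines the $5 \times 5$ pairs of terms.

The pairs need never be formed. With $j$ fixed, the inequality says that column
$j$ of $\m'$ is a solution of the constraint system $\m'$. Every constraint of
$\m'$ is a sum of input constraints, so it is enough to test the column against
the input. The old constraints hold because $\m$ is closed. The new constraint
relates just two entries of the column, and these can be compared directly.

\subsection{Contributions}

The algorithms and statements in this paper are known, and the contribution
lies in the proofs:
\begin{itemize}
\item We prove the correctness of \Inc\ for every closed DBM, coherent or not
  (Theorem~\ref{thm:main}). The proof uses no auxiliary lemma, induction,
  intermediate matrix or fact about shortest paths. The fast consistency test
  of \cite{crk}, a prerequisite there, becomes a corollary.
\item We apply the same method to closed, coherent DBMs to treat strong closure
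  and, for integer data, tight closure in a single argument with no analysis of
  parity (Theorem~\ref{thm:str}).
\item Under the same respective hypotheses, we justify the three in-place
  algorithms together (Theorem~\ref{thm:inplace}).
\end{itemize}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim}
fixes notation. Section~\ref{sec:inc} contains the main theorem and its entire
proof. Sections~\ref{sec:strong} and~\ref{sec:inplace} cover the variants, and
Section~\ref{sec:conc} concludes. The secondary results are proved in
Appendix~\ref{app}, on which the main proof does not depend.

\section{Related Work}
\label{sec:related}

Min\'e \cite{mine} introduced the octagon domain and strong closure. Bagnara,
Hill and Zaffanella \cite{bhz08,bhz09} showed that a single pass over a closed,
coherent DBM gives strong closure, and that rounding during this pass gives
tight closure or exposes integer inconsistency. Chawdhary, Robbins and King
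\cite{crk} reproved these facts by case analysis and combined them with \Inc.

Jourdan \cite[Section~3.4]{jourdan}, whose algorithms are verified in Coq, adds
an octagonal constraint by inserting its two difference constraints one after
the other. This suggests a shorter route to the main theorem than that of
\cite{crk}, as does the folklore observation that a shortest path need not use
an edge twice. These are the simplest earlier arguments we know, and
Section~\ref{sec:classical} compares them with ours. Schwarz and Seidl
\cite{ss} simplify octagons in another direction. They work with 2-projective
domains, avoid auxiliary variables, and obtain a short correctness proof for
cubic closure as well as algorithms for incremental normalisation.

Our ingredients are classical. That the columns of a shortest-path matrix solve
the underlying constraints is familiar from temporal constraint networks
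\cite{dmp} and max-plus algebra \cite[Proposition~2.3]{agw}. Testing candidate
distances against the input edges alone is the usual optimality condition for
shortest paths \cite[Chapter~5]{amo}. Three calculations also have direct
precedents. Identity~\eqref{eq:row} below occurs in \cite{crk}, in the proof
that \Inc\ is idempotent; our observation is that this identity is all that
closure needs. Inequality~\eqref{eq:mirror} is used, in other forms, in
\cite[proof of Lemma~4]{bhz08} and in \cite{crk}. Finally, bounding an in-place
computation from both sides is the strategy of \cite[Section~7]{crk}, which we
carry out once for all three algorithms.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Octagons and their Representation}

Given variables $x_0,\ldots,x_{n-1}$, put $x'_{2i}=x_i$ and $x'_{2i+1}=-x_i$.
From now on indices range over $\{0,\ldots,2n-1\}$, and $\bi$ is $i+1$ for even
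$i$ and $i-1$ for odd $i$. An octagonal constraint is encoded by a pair of
differences
\[
  o = (x'_a - x'_b \le d), \qquad \bar{o} = (x'_{\bb} - x'_{\ba} \le d),
\]
where $d \in \mathbb{Q}$. The symbols $o$ and $\bar{o}$ keep this meaning
throughout. The indices $a$ and $b$ are arbitrary, so unary constraints, for
which $b=\ba$, are included.

A DBM $\m$ is a $2n \times 2n$ matrix over $\mathbb{Q}\cup\{\infty\}$. It stands
for the constraints $x'_i - x'_k \le \m_{i,k}$. An integer DBM has its entries
in $\mathbb{Z}\cup\{\infty\}$. DBMs are ordered pointwise. Arithmetic is exact,
and $\mathbb{R}$ may replace $\mathbb{Q}$ everywhere.

\begin{definition}[Satisfaction]
A vector $v \in (\mathbb{Q}\cup\{\infty\})^{2n}$ satisfies $x'_i - x'_k \le c$
iff $v_i \le c + v_k$. It satisfies a DBM $\m$ iff $v_i \le \m_{i,k} + v_k$ for
all $i,k$.
\end{definition}

\noindent The points of the octagon of $\m$ are the finite vectors $v$ that
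satisfy $\m$ and have $v_{\bi}=-v_i$ for all $i$. Satisfaction itself imposes
neither of these extra conditions, so it applies to the columns of a DBM.

\subsection{Definitions of Closure}

\begin{definition}
A DBM $\m$ is
\begin{itemize}
\item \emph{consistent} iff $\m_{i,i}\ge 0$ for all $i$;
\item \emph{coherent} iff $\m_{i,j}=\m_{\bj,\bi}$ for all $i,j$;
\item \emph{closed} iff $\m_{i,i}=0$ and $\m_{i,j}\le\m_{i,k}+\m_{k,j}$ for all
  $i,j,k$;
\item \emph{strongly closed} iff it is closed and
  $\m_{i,j}\le(\m_{i,\bi}+\m_{\bj,j})/2$ for all $i,j$;
\item \emph{tightly closed} iff it is a strongly closed integer DBM and every
  finite $\m_{i,\bi}$ is even.
\end{itemize}
\end{definition}

\noindent Thus a DBM with zero diagonal is closed exactly when it is satisfied
by each of its own columns. As in \cite{crk}, the entries $\m_{i,\bi}$ are
called key entries.

\section{Incremental Closure}
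\label{sec:inc}

The matrix $\m'=\Inc(\m,o)$ is defined by
\begin{equation}
\label{eq:inc}
\m'_{i,j} = \min\left(
\begin{array}{l}
\m_{i,j},\\
\m_{i,a}+d+\m_{b,j},\\
\m_{i,\bb}+d+\m_{\ba,j},\\
\m_{i,\bb}+d+\m_{\ba,a}+d+\m_{b,j},\\
\m_{i,a}+d+\m_{b,\bb}+d+\m_{\ba,j}
\end{array}\right).
\end{equation}
The procedure in \cite{crk} returns this matrix if it is consistent and reports
failure otherwise. The formula is symmetric in $o$ and $\bar{o}$: replacing
$(a,b)$ by $(\bb,\ba)$ exchanges the second term with the third, and the fourth
with the fifth.

\subsection{Classical Arguments}
\label{sec:classical}

The proof in \cite{crk} first characterises consistency and then treats
twenty-five pairs of terms, fifteen by calculation and ten by symmetry. There
are two standard ways to shorten it.

The first inserts $o$ and then $\bar{o}$. It needs a lemma that inserting one
difference preserves closure, whose usual proof examines four pairs of terms.
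The hypothesis of this lemma must be checked for $\m$ and again for the
intermediate matrix. The composite must then be expanded, which gives six terms,
and the sixth must be shown to be redundant to arrive at \eqref{eq:inc}.

The second reads $\m$ as a weighted graph with two extra edges. It matches
simple paths and simple cycles with the terms of \eqref{eq:inc} by contracting
runs of old edges. It deduces from consistency that no cycle is negative, and
then reduces arbitrary walks to simple paths by removing cycles. Contraction and
removal are both inductions.

Each of these arguments builds a second matrix, shows that it is closed, and
identifies it with $\m'$. The proof below works on \eqref{eq:inc} as it stands.

\subsection{The Column Argument}

\begin{example}
Let $n=2$ and let $\m$ encode $x_1\le 1$, so that $\m_{2,3}=2$, the diagonal is
zero and all other entries are $\infty$. Add $x_0-x_1\le 3$, for which $a=0$,
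$b=2$ and $d=3$. Column $1$ of $\m'$ is $v=(8,0,5,3)$. It satisfies $\m$, $o$
and $\bar{o}$, since $v_2\le 2+v_3$, $v_0\le 3+v_2$ and $v_3\le 3+v_1$. Without
the fifth term of \eqref{eq:inc}, $v_0$ would be $\infty$ and $v$ would violate
$o$.
\end{example}

\begin{theorem}[Correctness of \Inc]
\label{thm:main}
Suppose $\m$ is a closed DBM and $\m'=\Inc(\m,o)$. Then $\m'$ is closed or
inconsistent.
\end{theorem}

\begin{proof}
Suppose $\m'$ is consistent. Its diagonal is zero since
$0\le\m'_{i,i}\le\m_{i,i}=0$. Fix $j$ and put $v_i=\m'_{i,j}$. We must show that
$v_i\le\m'_{i,k}+v_k$ for all $i,k$. Each term of $\m'_{i,k}$ is the sum of the
bounds along a chain of constraints from $\m$, $o$ and $\bar{o}$ that leads from
$i$ to $k$. So it suffices to show that $v$ satisfies $\m$, $o$ and $\bar{o}$.

\smallskip\noindent\emph{The column satisfies $\m$.}
The term of \eqref{eq:inc} that attains $v_k$ has the form $\m_{k,p}+c$, and the
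same term in row $i$ is $\m_{i,p}+c$. Since $\m$ is closed,
\[
  v_i \le \m_{i,p}+c \le \m_{i,k}+\m_{k,p}+c = \m_{i,k}+v_k .
\]

\noindent\emph{The column satisfies $o$.}
Put $\alpha=\m_{b,a}+d$ and $\beta=\m_{b,\bb}+d+\m_{\ba,a}+d$. These are the
second and fourth terms of $\m'_{b,b}$, so both are non-negative. Hence
\begin{equation}
\label{eq:row}
v_b=\min\left(
\begin{array}{l}
\m_{b,j},\\
\alpha+\m_{b,j},\\
\m_{b,\bb}+d+\m_{\ba,j},\\
\beta+\m_{b,j},\\
\alpha+\m_{b,\bb}+d+\m_{\ba,j}
\end{array}\right)
=\min\left(
\begin{array}{l}
\m_{b,j},\\
\m_{b,\bb}+d+\m_{\ba,j}
\end{array}\right).
\end{equation}
As $\m_{a,a}=0$, adding $d$ to the two surviving terms gives the second and
fifth terms of $v_a$. Thus $v_a\le d+v_b$. By the symmetry of \eqref{eq:inc},
$v$ also satisfies $\bar{o}$.
\end{proof}

The triangle inequality was derived from the signs of $\alpha$, $\beta$ and
their mirror images alone. This recovers the test of \cite[Lemma~4.1]{crk}.

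\begin{corollary}
\label{cor:test}
Suppose $\m$ is a closed DBM. Then $\Inc(\m,o)$ is consistent iff
\[
  \m_{b,a}+d\ge 0,\qquad \m_{\ba,\bb}+d\ge 0 \qquad\text{and}\qquad
  \m_{b,\bb}+d+\m_{\ba,a}+d\ge 0 .
\]
\end{corollary}

\subsection{Properties of Incremental Closure}

The next proposition confirms that $\m'$ represents the intended system, and
records two facts needed later.

\begin{proposition}
\label{prop:basic}
Suppose $\m$ is a closed DBM and $\m'=\Inc(\m,o)$. Then:
\begin{enumerate}
\item $\m'\le\m$, $\m'_{a,b}\le d$ and $\m'_{\bb,\ba}\le d$, and a vector
  satisfies $\m'$ iff it satisfies $\m$, $o$ and $\bar{o}$;
\item if $\m$ is coherent then so is $\m'$;
\item if $\m_{a,b}\le d$ and $\m_{\bb,\ba}\le d$ then $\m'=\m$.
\end{enumerate}
\end{proposition}

\section{Incremental Strong and Tight Closure}
\label{sec:strong}

Strong and tight closure differ only in how a bound is halved, so we treat them
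together. In the \emph{rational case} put $\half(c)=c/2$. In the \emph{integer
case}, where $d$ and all finite matrix entries are assumed to be integers, put
$\half(c)=\lfloor c/2\rfloor$. In both cases $\half(\infty)=\infty$. For a DBM
$\w$ define
\[
  S(\w)_{i,j}=\min(\w_{i,j},\,h_i+h_{\bj}),
  \qquad\text{where } h_i=\half(\w_{i,\bi}).
\]
The key entries of $S(\w)$ are $S(\w)_{i,\bi}=2h_i$. The operation preserves
the points of the octagon, or its integer points in the integer case. Indeed
$S(\w)\le\w$, and any such point $v$ of $\w$ has $2v_i\le\w_{i,\bi}$ for all
$i$, whence $v_i-v_j=v_i+v_{\bj}\le h_i+h_{\bj}$.

The following theorem is due to Bagnara, Hill and Zaffanella
\cite{bhz08,bhz09}. The column argument applies to it because the vector $h$
satisfies $\w$, a property that survives rounding when $\w$ is an integer DBM.

\begin{theorem}
\label{thm:str}
Suppose $\w$ is a closed, coherent DBM. In the rational case $S(\w)$ is strongly
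closed. In the integer case $S(\w)$ is tightly closed or inconsistent.
\end{theorem}

The algorithms \IncS\ and \IncZ\ of \cite{crk} are the rational and integer
cases of the following scheme, in which $\m'$ is given by \eqref{eq:inc}:
\begin{equation}
\label{eq:scheme}
\begin{array}{ll}
\text{first, for every } i: &
  \ms_{i,\bi}\gets 2\half(\m'_{i,\bi});\\[0.5ex]
\text{then, for every } i \text{ and } j\ne\bi: &
  \ms_{i,j}\gets\min\bigl(\m'_{i,j},\,(\ms_{i,\bi}+\ms_{\bj,j})/2\bigr).
\end{array}
\end{equation}
They report failure exactly when $\ms$ is inconsistent. (\IncZ\ stops after the
first line if some $\ms_{i,\bi}+\ms_{\bi,i}$ is negative, in which case the
second line would make $\ms_{i,i}$ negative.)

\begin{corollary}[Correctness of \IncS\ and \IncZ]
\label{cor:strong}
Suppose $\m$ is a closed, coherent DBM. Then $\ms=S(\Inc(\m,o))$. If $\ms$ is
consistent then it is strongly closed, and in the integer case tightly closed.
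\end{corollary}

\section{In-place Update}
\label{sec:inplace}

An in-place algorithm keeps a single matrix $\mcur$, initially $\m$, and
overwrites each entry once. Let $f=\Inc(\mcur,o)_{i,j}$, evaluated on the
current contents of $\mcur$. In-place \Inc\ sets $\mcur_{i,j}$ to $f$, visiting
the entries in any order. In-place \IncS\ and \IncZ\ visit the key entries
first, setting each to $2\half(f)$. They then set each remaining entry to
$\min(f,(\mcur_{i,\bi}+\mcur_{\bj,j})/2)$. The order within each phase is
arbitrary. We let these procedures run to the end, since the early exits in
\cite{crk} only anticipate a negative diagonal entry.

\begin{theorem}[Correctness of in-place update]
\label{thm:inplace}
Suppose $\m$ is a closed DBM, and let $\mt$ be the matrix computed from $\m$ and
$o$ by \Inc, \IncS\ or \IncZ. For the last two suppose that $\m$ is coherent,
and for the last that $\m$ and $d$ are integral. If $\mt$ is consistent then the
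corresponding in-place algorithm ends with $\mcur=\mt$. Otherwise it ends with
$\mcur$ inconsistent.
\end{theorem}

\section{Concluding Discussion}
\label{sec:conc}

The two summands of the triangle inequality can be given different roles: one is
a derived constraint, and the other is a coordinate of a candidate solution.
Derived constraints need no checking, so the correctness of \Inc\ on closed DBMs
comes down to comparing rows $a$ and $b$. The comparison also explains the
fourth and fifth terms of \eqref{eq:inc}, which are what make each column
satisfy $\bar{o}$ and $o$ respectively. We have not revisited the code-motion
variant of strong closure \cite[Theorem~5.3]{crk}, or the effect of
floating-point rounding.

\appendix
\section{Proof Appendix}
\label{app}

\subsection{Proofs for Properties of Incremental Closure}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Let $\m'=\Inc(\m,o)$. The three quantities are the second term of $\m'_{b,b}$,
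the third of $\m'_{\ba,\ba}$ and the fourth of $\m'_{b,b}$, so they are
non-negative if $\m'$ is consistent. Conversely, suppose they are non-negative.
They are $\alpha$, its mirror image, and $\beta$, which is its own mirror image.
The proof of Theorem~\ref{thm:main} therefore gives the triangle inequality for
$\m'$, and in particular $\m'_{i,i}\le 2\m'_{i,i}$. Since $\m'_{i,i}\le 0$, this
entry is finite, and so it is non-negative.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
(1) The three bounds come from the first three terms of \eqref{eq:inc}. They
show that a vector satisfying $\m'$ satisfies $\m$, $o$ and $\bar{o}$. The
converse follows by chaining constraints, as in Theorem~\ref{thm:main}.

(2) If $\m$ is coherent, replacing $(i,j)$ by $(\bj,\bi)$ in \eqref{eq:inc}
exchanges the values of the second and third terms and preserves the other
three.

(3) In each term of \eqref{eq:inc}, replace each $d$ by $\m_{a,b}$ or
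$\m_{\bb,\ba}$, according to the indices it joins. This does not increase the
term, and the result is at least $\m_{i,j}$ by the triangle inequality. So the
first term is the minimum.
\end{proof}

\subsection{Proofs for Incremental Strong and Tight Closure}

\begin{proof}[Proof of Theorem~\ref{thm:str}]
We have $S(\w)_{k,k}=\min(0,h_k+h_{\bk})$. In the rational case
$2(h_k+h_{\bk})=\w_{k,\bk}+\w_{\bk,k}\ge\w_{k,k}=0$. In the integer case we may
suppose that $S(\w)$ is consistent. So in both cases $h_k+h_{\bk}\ge 0$ for all
$k$, and the diagonal of $S(\w)$ is zero.

Since $\w$ is closed and coherent,
\begin{equation}
\label{eq:mirror}
  \w_{i,\bi}\le\w_{i,k}+\w_{k,\bk}+\w_{\bk,\bi}=2\w_{i,k}+\w_{k,\bk}.
\end{equation}
Applying $\half$ gives $h_i\le\w_{i,k}+h_k$, so $h$ satisfies $\w$.

Fix $j$ and put $v_i=S(\w)_{i,j}$. Then $v$ is the pointwise minimum of column
$j$ of $\w$ and the vector $(h_i+h_{\bj})_i$. Both satisfy $\w$, hence
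$v_i\le\w_{i,k}+v_k$. Moreover, using $\w_{k,j}=\w_{\bj,\bk}$,
\[
  h_{\bk}+v_k
  =\min\bigl(\w_{\bj,\bk}+h_{\bk},\;(h_{\bk}+h_k)+h_{\bj}\bigr)\ge h_{\bj},
\]
hence $v_i\le h_i+h_{\bj}\le(h_i+h_{\bk})+v_k$. Thus every column of $S(\w)$
satisfies $S(\w)$, which is therefore closed.

Finally, $S(\w)_{i,j}\le h_i+h_{\bj}=(S(\w)_{i,\bi}+S(\w)_{\bj,j})/2$. In the
integer case $S(\w)$ is an integer DBM, and each finite key entry $2h_i$ is
even.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strong}]
Take $\w=\Inc(\m,o)$. The first line of \eqref{eq:scheme} writes $2h_i$ and the
second writes $\min(\w_{i,j},h_i+h_{\bj})$, so $\ms=S(\w)$. If $\ms$ is
consistent then so is $\w$, because $\ms\le\w$. Then $\w$ is closed by
Theorem~\ref{thm:main} and coherent by Proposition~\ref{prop:basic}(2), so
Theorem~\ref{thm:str} applies.
\end{proof}

\subsection{Proof for In-place Update}

\begin{proof}[Proof of Theorem~\ref{thm:inplace}]
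Every assignment is monotone in $\mcur$ and never increases an entry. So
$\mcur\le\m$ throughout, and $f\le\Inc(\m,o)_{i,j}$. Each value written is
therefore at most the corresponding entry of $\mt$. (In the two-phase algorithms
this holds for the key entries, and hence for the others.) Thus $\mcur\le\mt$ at
the end, which settles the case where $\mt$ is inconsistent.

Suppose $\mt$ is consistent. By Theorem~\ref{thm:main} or
Corollary~\ref{cor:strong} it is closed, strongly closed or tightly closed,
according to the algorithm. Since $\mt\le\Inc(\m,o)$,
Proposition~\ref{prop:basic}(1) gives $\mt_{a,b}\le d$ and $\mt_{\bb,\ba}\le d$,
so $\Inc(\mt,o)=\mt$ by Proposition~\ref{prop:basic}(3). Hence every assignment
of the algorithm leaves $\mt$ unchanged. Initially $\mcur=\m\ge\mt$, so by
monotonicity $\mcur\ge\mt$ throughout, and $\mcur=\mt$ at the end.
\end{proof}

\end{document}
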